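# Logical generalisation of recursive clauses

Claude

*Autonomous unpublished manuscript*

**Abstract** Bottom-up inductive logic programming (ILP) learns by generalising example clauses. Generalisation is usually defined by subsumption, although entailment is the appropriate order for recursive clauses. Nienhuys-Cheng and de Wolf showed in 1996 that function-free clauses have a computable least generalisation under entailment, but left open how efficiently it can be computed. We settle this problem. For two Datalog clauses with $v$ variables and fixed head arity $a$, the smallest least generalisation has $2^{2^{(1+o(1))v^a}}$ variables in the worst case. Under subsumption its size is at most quadratic. We also determine the cost of deciding whether any clause is consistent with given positive and negative examples. This problem is coN3EXPTIME-complete, and coN2EXPTIME-complete for bounded arity, even with only three examples. For definite hypotheses it is complete for the classes one exponential lower. The lower bounds use a single metarule, given as an example, to control which derivations a generalisation can take part in.

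## 1 Introduction

A basic operation in inductive logic programming (ILP) is to replace several example clauses by the most specific clause that covers them all [15]. For instance, consider the examples:

$$E_1 = p(B) \leftarrow p(A), e(A,B)$$
$$E_2 = p(C) \leftarrow p(A), e(A,B), e(B,C)$$

If covering means subsumption, then their least generalisation is:

$$p(Y) \leftarrow p(X), e(X,U), e(V,Y)$$

This clause has lost the connection between $X$ and $Y$. If covering means entailment, then the least generalisation is $E_1$ itself, because resolving $E_1$ with itself gives $E_2$. A least generalisation under entailment, or implication, is traditionally called an *LGI*.

Nienhuys-Cheng and de Wolf [14] proved that every finite set of function-free clauses has a computable LGI. Their algorithm is far from practical, and they left open whether there is an efficient one. To our knowledge, no superpolynomial lower bound was known on the size of the LGI of two clauses. Nor was it known how hard it is to decide whether some clause entails all of the positive examples and none of the negative ones.

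In this paper, we answer both questions. Both relate to the work of Cropper and Tourret [4] on reducing sets of metarules, which are second-order clause templates. They separate entailment into *derivation* and *subsumption*. Derivations allow a few short clauses to stand for many long ones, and a clause is irreducible when its variables are arranged so that no resolution step can help to produce it. Our constructions show similar effects. We give the learner a metarule of the following shape as a positive example:

$$p(V_1,\dots,V_a) \leftarrow p(U_1,\dots,U_a),\, Q_1(U_1),\dots,Q_a(U_a),\, R_1(V_1),\dots,R_a(V_a)$$

This example forces every generalisation to keep the variables marked by the $Q_j$ apart from those marked by the $R_j$. It thereby blocks the derivations that could shorten an LGI. At the same time, its own derivations allow a short negative example to stand for an exponentially long one.

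The effect is large even on small inputs. We give two dyadic Datalog clauses, with 26 and 11 literals, for which every LGI has at least $2^{512}$ variables.

### 1.1 Contributions

- We give algorithms for the LGI and consistency problems with explicit bounds (Section 4).
- We show that the LGI of two Datalog clauses needs $2^{2^{(1+o(1))v^a}}$ variables in the worst case. When the arity is unbounded, its size can be triply exponential (Section 5).
- We show that consistency is coN3EXPTIME-complete, and coN2EXPTIME-complete for bounded arity. Two positive examples and one negative example suffice for hardness (Section 6.3).
- We show that consistency with a definite hypothesis is coN2EXPTIME-complete, and coNEXPTIME-complete for bounded arity (Section 6.4).

## 2 Related work

### 2.1 Least generalisations

Plotkin [15] introduced least generalisations under subsumption. Their size can be exponential in the number of examples, but is polynomial for any fixed number. Muggleton and Page [13] obtained LGIs for clauses that have a self-saturation. Idestam-Almquist [10] studied a decidable approximation of entailment, and reduced it to subsumption by expanding a clause with case splits. Building on this work, Nienhuys-Cheng and de Wolf [14] proved that an LGI exists and is computable whenever one example is function-free and not a tautology. Cerna and Kutsia [2] survey the area.

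Our algorithm for the LGI is essentially Idestam-Almquist's expansion followed by Plotkin's construction. The same case split is used to test containment of queries with negation [12]. What is new is that this simple algorithm is close to optimal.

### 2.2 Consistency

Kietz [11] gave early lower bounds for ILP consistency problems. Gottlob, Leone and Scarcello [7] showed that consistency under subsumption is $\Sigma_2^P$-complete when the hypothesis must be short. Without a length bound it is the complement of the product homomorphism problem. Willard [18] and ten Cate and Dalmau [16] showed that problem to be NEXPTIME-complete. From them we take the idea of reading an element of a product as a binary number that addresses a tiling. Later work studies extremal consistent queries [17] and consistency relative to an ontology [9].

Gottlob and Papadimitriou [8] showed that evaluating a single recursive Datalog rule is EXPTIME-complete. In their setting the rule is given, whereas we must find it. We use no background knowledge and, in our new lower bounds, at most four examples. Under subsumption, consistency for such inputs is in coNP.

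### 2.3 Logical reduction

Cropper and Muggleton [3] reduced sets of metarules under entailment. They used *encapsulation*, which turns predicate variables into arguments of a fixed predicate. Cropper and Tourret [4] compared reduction under subsumption, entailment and derivation, and built families of clauses that cannot be derived from shorter ones. Neither paper considers least generalisations or the complexity of consistency. In [4] a resolution step fails because the resolved literal has too few arguments. In our construction it fails because the arguments have incompatible types.

## 3 Logical generalisation

We now define the two problems and relate entailment to subsumption.

### 3.1 Preliminaries

A *clause* is a finite set of literals, read as a universally quantified disjunction. There is no equality, and predicates have arity at least one. The atoms of the positive literals form the *head*, and those of the negative literals form the *body*. The *head arity* is the largest arity in the head.

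A clause is *definite* if it has exactly one head atom, and *function-free* if all its terms are variables or constants. A *Datalog* clause is a function-free definite clause whose head variables occur in its body. We call it *dyadic* if all arities are at most two. A clause $C$ *subsumes* $D$, written $C \preceq D$, if $C\theta \subseteq D$ for some substitution $\theta$. We then say that $\theta$ *maps $C$ into $D$*. Subsumption implies entailment, written $C \models D$.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class N$k$EXPTIME is nondeterministic time $\exp_k(n^{O(1)})$. Reductions are in polynomial time.

We use two classical results:

**Theorem 1 (Least generalisation under subsumption [15])** *For function-free clauses $D_1,\dots,D_r$ there is a clause $\mathrm{lgg}(D_1,\dots,D_r)$ that subsumes every $D_i$ and is subsumed by every clause that does so. It has one literal for each choice of a literal from every $D_i$, all with the same sign and predicate. Its terms are the resulting $r$-tuples of terms. A tuple that repeats one constant is read as that constant, and any other tuple as a variable.*

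**Lemma 1 (Gottlob [6])** *If $C \models D$ and $D$ is not a tautology, then some substitution maps the head of $C$ into the head of $D$, and some substitution maps the body of $C$ into the body of $D$.*

### 3.2 Generalisation and consistency problems

An *example* is a nonempty function-free clause that is not a tautology.

**Definition 1 (LGI)** A *generalisation* of a set of examples is a clause that entails each of them. An *LGI* is a generalisation that is entailed by every generalisation.

As in [14], a generalisation need not be definite. The second problem is that of learning one clause from entailment [5]:

**Definition 2 (Consistency problem)** The input consists of finite sets of examples $\mathcal E^+ \neq \emptyset$ and $\mathcal E^-$. A clause is *consistent* if it entails every member of $\mathcal E^+$ and no member of $\mathcal E^-$. The *consistency problem* asks whether there is a consistent clause. The *definite consistency problem* asks whether there is a consistent definite clause.

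### 3.3 Completions

**Definition 3 (Completion)** An atom is *relevant* to an example $E$ if its predicate occurs in the head of $E$ and its arguments are terms of $E$. A *completion* of $E$ is obtained by adding each relevant atom that does not occur in $E$ to exactly one of the head and the body.

The next lemma is a form of the expansion technique of [10, 12, 14]:

**Lemma 2 (Entailment by completions)** *The completions of an example $E$ together entail $E$. A clause $C$ entails $E$ if and only if it subsumes every completion of $E$.*

*Proof* An interpretation and assignment that falsify $E$ give a truth value to each relevant atom, so they falsify some completion. This proves the first claim and the "if" direction.

Suppose $C \models E$. By Lemma 1, $C$ is function-free, its constants occur in $E$, and its head predicates occur in the head of $E$. Let $E'$ be a completion. Consider the interpretation whose domain is the set of terms of $E$, in which the constants of $E$ denote themselves and exactly the body atoms of $E'$ are true. It falsifies $E$, so it falsifies $C$ under some assignment $\theta$. The body atoms of $C\theta$ are true, so they are in the body of $E'$. The head atoms of $C\theta$ are relevant and false, so they are in the head of $E'$. ∎

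## 4 Generalisation algorithms

In this section $\ell$ is the length of the input and $N$ is the largest number of atoms relevant to one example. If the head arities are at most $a$, then $N \le \ell^{a+1}$. Thus $N$ is polynomial for bounded head arity and at most $2^{\ell^{O(1)}}$ in general.

By Lemma 2, we can verify $L \models E$ by guessing one substitution for each completion. This takes nondeterministic time polynomial in $\ell$, $2^N$ and the length of $L$.

### 4.1 Arbitrary clauses

**Proposition 1 (LGI construction)** *Let $\mathcal E^+$ consist of $m$ examples with at most $v$ terms each. The lgg $L$ of all their completions is an LGI of $\mathcal E^+$. It has at most $v^{m2^N}$ terms and $(\ell+N)^{m2^N}$ literals.*

*Proof* By Lemma 2, the generalisations of $\mathcal E^+$ are the clauses that subsume all the completions. There are at most $m2^N$ completions. The claims follow from Theorem 1. ∎

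**Proposition 2 (Consistency upper bound)** *The consistency problem is in coN3EXPTIME, and in coN2EXPTIME for bounded head arity.*

*Proof* Every generalisation entails $L$. Hence there is no consistent clause exactly when $L$ entails a negative example. Construct $L$, guess this example, and verify the entailment. ∎

### 4.2 Definite clauses

A definite clause entails an example by deriving one atom at a time. We therefore need far fewer completions.

**Proposition 3 (Definite consistency upper bound)** *The definite consistency problem is in coN2EXPTIME, and in coNEXPTIME for bounded head arity.*

*Proof* For a predicate $q$, a *$q$-run* of $E$ is a sequence $A_1,\dots,A_k$ of distinct relevant $q$-atoms, none in the body of $E$, of which exactly the last is in the head of $E$. Its *steps* are the clauses
$$A_i \leftarrow \mathrm{body}(E),A_1,\dots,A_{i-1}.$$
The steps together entail $E$.

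Let $C$ be a definite clause with head predicate $q$ that entails $E$. We build a $q$-run whose steps $C$ subsumes. Given $A_1,\dots,A_{i-1}$, none in the head of $E$, take the completion that adds exactly these atoms to the body. Some $\theta$ maps $C$ into it. Let $A_i$ be the head of $C\theta$. This atom is not in the body of the completion, so the process reaches the head of $E$ within $N$ steps.

A *candidate* is obtained by choosing $q$ and a $q$-run of each positive example, and taking the lgg of all the steps. Every candidate is a definite generalisation, and every definite generalisation subsumes a candidate. Hence there is no consistent definite clause exactly when every candidate entails a negative example. The number and the lengths of the candidates are at most $2^{(\ell N)^{O(1)}}$. We can enumerate them and verify one entailment for each within the stated time. ∎

## 5 Irreducibility of least generalisations

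The clause $L$ of Proposition 1 can be highly redundant. For a single example it is equivalent to that example, however long it is. We now show that a second example can prevent any such reduction. From here on, all terms in the clauses that we construct are variables.

Fix $n,a \ge 1$. Let $I=\{1,\dots,n\}^a$, and let $X$ be the set of all subsets of $I$. For $b \subseteq X$ and $S \in X$, let $b(S)$ be 1 if $S \in b$ and 0 otherwise. For $i \in I$, put
$$g_i=\{S \in X : i \in S\}.$$
The subsets of $X$ are thus the $2^{2^{n^a}}$ Boolean functions of $n^a$ inputs, and the $g_i$ are the inputs themselves.

In the following two examples, $c$ ranges over $\{1,\dots,n\}$ and $r,s$ range over $\{0,1\}$. The predicate $p$ has arity $a$.

$$\begin{aligned}
E_1 = p(f,\dots,f) \leftarrow\; & p(t,\dots,t),\\
& \mathit{pos}_c(y_1,d_c),\ \mathit{pos}_c(y_0,t),\ \mathit{neg}_c(y_0,d_c),\ \mathit{neg}_c(y_1,f),\\
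& \mathit{left}(w_{r,s},y_r),\ \mathit{right}(w_{r,s},y_s),\ \mathit{out}(w_{r,s},y_{1-rs})\\[4pt]
E_2 = p(f,\dots,f) \leftarrow\; & p(t,\dots,t),\ \mathit{pos}_c(z,t),\ \mathit{neg}_c(z,f),\\
& \mathit{left}(z,z),\ \mathit{right}(z,z),\ \mathit{out}(z,z)
\end{aligned}$$

Both are Datalog clauses. The first has $n+8$ variables and $4n+14$ literals, and its last line is the truth table of NAND. The second has 3 variables and $2n+5$ literals.

We compare an LGI with a long clause $C$. Its head consists of the atoms $p(f_{i,1},\dots,f_{i,a})$ for $i \in I$. Its body consists of:

- $p(t_{i,1},\dots,t_{i,a})$ for $i \in I$;
- $\mathit{pos}_{i_j}(x_{g_i},t_{i,j})$ and $\mathit{neg}_{i_j}(x_{g_i},f_{i,j})$ for $i \in I$ and $1 \le j \le a$;
- $\mathit{left}(u_{b,b'},x_b)$, $\mathit{right}(u_{b,b'},x_{b'})$ and $\mathit{out}(u_{b,b'},x_{X\setminus(b\cap b')})$ for $b,b' \subseteq X$.

**Lemma 3 (Evaluation)** *Let $E'$ be a completion of $E_1$, and let $S$ be the set of $i \in I$ such that $p(d_{i_1},\dots,d_{i_a})$ is in its body. Then $C \preceq E'$. Moreover, every substitution that maps $C$ into $E'$ sends each $x_b$ to $y_{b(S)}$.*

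*Proof* Send $x_b$ to $y_{b(S)}$ and $u_{b,b'}$ to $w_{b(S),b'(S)}$. Send $(t_{i,j},f_{i,j})$ to $(d_{i_j},f)$ if $i \in S$, and to $(t,d_{i_j})$ otherwise. This maps $C$ into $E'$.

Now take any substitution that maps $C$ into $E'$. It sends $x_{g_i}$ to $y_1$ or $y_0$. In the first case the $\mathit{pos}$-atoms force each $t_{i,j}$ to go to $d_{i_j}$, so $i \in S$. In the second case the $\mathit{neg}$-atoms force each $f_{i,j}$ to go to $d_{i_j}$, so $i \notin S$. Thus the claim holds for each $g_i$. By the truth table, it passes from $b$ and $b'$ to $X \setminus (b \cap b')$. Since NAND generates all Boolean functions, it holds for every $b$. ∎

We next show that $E_2$ makes derivations from $C$ useless:

**Lemma 4 (Blocking)** *If $C \models L$ and $L \models E_2$, then $C \preceq L$.*

*Proof* Some $\sigma$ maps $L$ into a completion of $E_2$. So $L$ is function-free, is not a tautology, and has no head predicate other than $p$. By Lemma 1 applied to $C \models L$, the head of $L$ is nonempty. In particular, $L$ is an example.

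Call a variable of $L$ a *source* if it is the second argument of a $\mathit{pos}$-atom, and a *sink* if it is the second argument of a $\mathit{neg}$-atom. The substitution $\sigma$ sends sources to $t$ and sinks to $f$, so no variable is both.

Form a completion $L'$ of $L$ by adding each missing $p$-atom to the head if its first argument is a source, and to the body otherwise. By Lemma 2, some $\theta$ maps $C$ into $L'$. Only $p$-atoms were added, so all other atoms of $C\theta$ are in $L$. Hence $t_{i,1}\theta$ is a source and $f_{i,1}\theta$ is a sink. It follows that no body $p$-atom of $C\theta$ was added to the body, and no head atom of $C\theta$ was added to the head. Thus $C\theta \subseteq L$. ∎

These two lemmas determine the size of the LGI:

**Theorem 2 (LGI size)** *Every LGI of $\{E_1,E_2\}$ has at least $2^{2^{n^a}}$ variables. Let $s_a(v)$ be the least number such that any two definite examples, with head arity at most $a$ and at most $v$ terms each, have an LGI with at most $s_a(v)$ variables. Then for $v \ge 9$,*
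$$2^{2^{(v-8)^a}} \;\le\; s_a(v) \;\le\; v^{2^{v^a+1}}.$$

*Proof* The clause $C$ entails $E_1$ by Lemmas 2 and 3. It subsumes $E_2$: send each $t_{i,j}$ to $t$, each $f_{i,j}$ to $f$, and all other variables to $z$. Hence $C$ entails any LGI $L$, and by Lemma 4 some $\theta$ maps $C$ into $L$.

Let $b \neq b'$, and choose $S$ with $b(S) \neq b'(S)$. Take a completion $E'$ of $E_1$ that gives this $S$ in Lemma 3. Some $\sigma$ maps $L$ into $E'$. Then $\theta\sigma$ maps $C$ into $E'$, so it sends $x_b$ and $x_{b'}$ to different variables. Therefore the $2^{2^{n^a}}$ variables $x_b\theta$ are distinct.

Taking $n=v-8$ gives the lower bound on $s_a(v)$. The upper bound is Proposition 1 with $m=2$ and $N \le v^a$. ∎

For fixed $a$, both bounds have the form $2^{2^{(1+o(1))v^a}}$. Taking $n=3$ and $a=2$ gives the example mentioned in the introduction. Taking $n=2$ gives clauses of length $O(a)$ whose LGIs have at least $\exp_3(a)$ variables.

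## 6 Hardness of consistency

A learner might hope to find some consistent clause without constructing the LGI. We now show that even deciding whether one exists is as hard as Section 4 allows. We first express a tiling problem by constraints on subsets of $X$. We then show how a short negative example can test such constraints, and finally give the two reductions.

### 6.1 Specifications

A *domino system* is a finite set of tiles with a horizontal and a vertical compatibility relation. A *tiling* of side $s$ with initial word $w=w_0\cdots w_{|w|-1}$ assigns tiles to $\mathbb Z_s \times \mathbb Z_s$ so that adjacent tiles are compatible and cell $(k,0)$ holds $w_k$ for $k<|w|$. The following standard result is Theorem 6.1.2 of [1], applied to a machine for a padded complete language:

**Theorem 3 (Tiling hardness [1])** *For each $k \ge 1$ there is a domino system for which it is N$k$EXPTIME-hard to decide, given $w$, whether there is a tiling of side $\exp_k(|w|)$ with initial word $w$.*

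We keep $I$, $X$ and $g_i$ from Section 5, and write $g_i^+=g_i$ and $g_i^-=X \setminus g_i$. For a tuple $\bar b$ of subsets of $X$, let $\bar b(S)$ be the tuple of their values at $S$.

**Definition 4 (Specification)** A *specification* $\Sigma$ is a finite set of constraints
$$\gamma:\quad \rho(\bar x) \;\rightarrow\; \pm R_1(\bar x_1) \vee \dots \vee \pm R_q(\bar x_q).$$
Here $q \ge 1$, each $\pm R_k$ is a relation symbol or its negation, each $\bar x_k$ is a tuple of variables from $\bar x$, and $\rho$ is a set of bit vectors of length $|\bar x|$.

An *instance* of $\gamma$ is a tuple $\bar b$ of subsets of $X$ such that $\bar b(S) \in \rho$ for all $S \in X$. A *model* interprets the symbols as relations on the subsets of $X$ so that each disjunction holds at each of its instances.

The symbols include unary *marks* $K^\varepsilon_{j,c}$, for $\varepsilon \in \{+,-\}$, $1 \le j \le a$ and $1 \le c \le n$. A model is *weak* if $K^\varepsilon_{j,i_j}(g_i^\varepsilon)$ holds for all $i$, $j$ and $\varepsilon$. It is *strong* if, moreover, $K^\varepsilon_{j,i_j}(b)$ holds for all $b \subseteq g_i^\varepsilon$.

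The condition $\rho$ can state inclusions and equations between Boolean combinations of variables. We therefore use such combinations freely as arguments.

**Lemma 5 (Tiling specification)** *Fix a domino system. Given $n$, $a$ and $w$ with $|w| \le 2^{|X|}$, we can construct a specification $\Sigma$, with constraints of bounded size, in time polynomial in $n+a+|w|$. If there is a tiling of side $2^{|X|}$ with initial word $w$, then $\Sigma$ has a strong model. If $\Sigma$ has a weak model, then there is such a tiling.*

*Proof* We first give Horn rules and describe the least relations that they generate. The descriptions are the same whether we start from the least weak marks or the least strong marks. The first rules are
$$\mathit{Dig}_{j,c}(x) \leftarrow K^+_{j,c}(x),\ K^-_{j,c}(X \setminus x).$$
If $g_{i'} \subseteq x \subseteq g_i$, then $\{i'\} \in g_i$, so $i'=i$ and $x=g_i$. Hence $\mathit{Dig}_{j,c}$ consists of the $g_i$ with $i_j=c$.

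Add facts saying that $\mathit{Eq}_0$, $\mathit{First}_0$ and $\mathit{Last}_0$ always hold, and the rules
$$\begin{aligned}
\mathit{Eq}_j(x,y) &\leftarrow \mathit{Eq}_{j-1}(x,y),\ \mathit{Dig}_{j,c}(x),\ \mathit{Dig}_{j,c}(y)\\
\mathit{Next}_j(x,y) &\leftarrow \mathit{Eq}_{j-1}(x,y),\ \mathit{Dig}_{j,c}(x),\ \mathit{Dig}_{j,c+1}(y) && (c<n)\\
\mathit{Next}_j(x,y) &\leftarrow \mathit{Next}_{j-1}(x,y),\ \mathit{Dig}_{j,n}(x),\ \mathit{Dig}_{j,1}(y) && (j>1)\\
\mathit{First}_j(x) &\leftarrow \mathit{First}_{j-1}(x),\ \mathit{Dig}_{j,1}(x)\\
\mathit{Last}_j(x) &\leftarrow \mathit{Last}_{j-1}(x),\ \mathit{Dig}_{j,n}(x).
\end{aligned}$$
Then $\mathit{Next}_a$, $\mathit{First}_a$ and $\mathit{Last}_a$ give the successor relation and the endpoints of the $g_i$, in the lexicographic order on $I$. Next add
$$\begin{aligned}
\mathit{Pre}(x,X,\emptyset) &\leftarrow \mathit{First}_a(x)\\
\mathit{Post}(x,\ e \setminus x,\ l) &\leftarrow \mathit{Pre}(x,e,l)\\
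\mathit{Post}(x,\ e \cap x,\ l \cup (e \setminus x)) &\leftarrow \mathit{Pre}(x,e,l)\\
\mathit{Pre}(y,e,l) &\leftarrow \mathit{Post}(x,e,l),\ \mathit{Next}_a(x,y).
\end{aligned}$$
View the members of $X$ as bit strings indexed by $I$, in lexicographic order. By induction on $i$, the tuples $(g_i,e,l)$ in $\mathit{Post}$ correspond to the prefixes ending at position $i$: the set $e$ contains the strings with that prefix, and $l$ the strings with a smaller one. At the last position these pairs are $e=\{S\}$ and $l=\{S' : S'<S\}$, for $S \in X$.

Read a subset of $X$ as a binary number, in which smaller members of $X$ are less significant bits. Add the fact $\mathit{Succ}(X,\emptyset)$ and, under the condition that $l \subseteq u$ and $e \cap u=\emptyset$, the rule
$$\mathit{Succ}(u,\ (u \setminus l) \cup e) \leftarrow \mathit{Post}(x,e,l),\ \mathit{Last}_a(x).$$
Then $\mathit{Succ}$ is the successor relation modulo $2^{|X|}$. Finally, add the fact $\mathit{Num}_0(\emptyset)$ and, for $0<k<|w|$, the rule $\mathit{Num}_k(u') \leftarrow \mathit{Num}_{k-1}(u), \mathit{Succ}(u,u')$. Then $\mathit{Num}_k$ contains just the number $k$.

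The remaining constraints use a binary symbol $T_\delta$ for each tile $\delta$:

- $\bigvee_\delta T_\delta(u,v)$;
- $\neg\mathit{Succ}(u,u') \vee \neg T_\delta(u,v) \vee \neg T_{\delta'}(u',v)$ for horizontally incompatible $(\delta,\delta')$;
- $\neg\mathit{Succ}(v,v') \vee \neg T_\delta(u,v) \vee \neg T_{\delta'}(u,v')$ for vertically incompatible $(\delta,\delta')$;
- $\neg\mathit{Num}_k(u) \vee T_{w_k}(u,\emptyset)$ for $k<|w|$.

A tiling, together with the least relations generated by the strong marks, is a strong model. Conversely, a weak model contains all the least relations described above. Choose in each cell a tile $\delta$ for which $T_\delta$ holds, choosing $w_k$ in cell $(k,0)$. The result is a tiling. ∎

To turn a specification into clauses, we use a binary predicate $e_{\gamma,k}$ for the $k$th disjunct of each constraint $\gamma$. We use three families of variables:

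- $x[R,\bar b]$ for tuples $\bar b$ of subsets of $X$, and $x[\gamma,\bar b]$ for instances $\bar b$ of $\gamma$;
- $y[R,\bar v]$ for bit vectors $\bar v$, and $y[\gamma,\bar v]$ for $\bar v \in \rho$;
- $\kappa[R,0]$ and $\kappa[R,1]$, and $\kappa[\gamma,\bar t]$ for each vector $\bar t$ of truth values of the $q$ atoms of $\gamma$ that makes its disjunction true.

Tuples paired with $R$ have the arity of $R$. Writing $\bar b_k$ and $\bar v_k$ for the subtuples selected by $\bar x_k$, we define three sets of atoms:
$$\begin{aligned}
\mathit{Free} &= \{e_{\gamma,k}(x[\gamma,\bar b],\ x[R_k,\bar b_k])\}\\
\mathit{Val} &= \{e_{\gamma,k}(y[\gamma,\bar v],\ y[R_k,\bar v_k])\}\\
\mathit{Col} &= \{e_{\gamma,k}(\kappa[\gamma,\bar t],\ \kappa[R_k,t_k])\}.
\end{aligned}$$
For the specification of Lemma 5, the sets $\mathit{Val}$ and $\mathit{Col}$ have polynomial size.

**Lemma 6 (Encoding)**

1. *For $S \in X$, evaluation at $S$, which sends each $x[s,\bar b]$ to $y[s,\bar b(S)]$, maps $\mathit{Free}$ into $\mathit{Val}$.*
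2. *Suppose that $h$ is defined on all the $x$-variables and maps $\mathit{Free}$ into $\mathit{Col}$. Let $R(\bar b)$ hold exactly when $h(x[R,\bar b])=\kappa[R,1]$. These relations form a model.*
3. *Fix a model and substitutions $\theta_S$ for $S \in X$. Call a variable $u$ sorted if there are a symbol or constraint $s$ and a tuple $\bar b$ with $u\theta_S=y[s,\bar b(S)]$ for all $S$. Give it the colour $\kappa[s,\bar t]$, where $\bar t$ lists the truth values in the model of $s(\bar b)$, or of the atoms of $s$ at $\bar b$. If every $\theta_S$ maps an atom into $\mathit{Val}$, then its arguments are sorted and their colours form an atom of $\mathit{Col}$.*

*Proof* Part 1 is the definition of an instance. For part 2, let $\bar b$ be an instance of $\gamma$. Then $h(x[\gamma,\bar b])=\kappa[\gamma,\bar t]$ for a satisfying vector $\bar t$, and $h(x[R_k,\bar b_k])=\kappa[R_k,t_k]$ for each $k$. So the disjunction holds at $\bar b$.

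For part 3, let the atom be $e_{\gamma,k}(u,u')$. Each $\theta_S$ sends $(u,u')$ to $(y[\gamma,\bar v],y[R_k,\bar v_k])$ for some $\bar v \in \rho$. As $S$ varies, these vectors define an instance $\bar b$. So $u$ is sorted with tuple $\bar b$, and $u'$ with tuple $\bar b_k$. The model satisfies $\gamma$ at $\bar b$, so the colours exist and are $\kappa[\gamma,\bar t]$ and $\kappa[R_k,t_k]$. ∎

### 6.2 Targets

In both reductions the only head predicate is $p$, whose arity we write as $\alpha$. All other predicates are binary and are called *auxiliary*. Each auxiliary predicate is either a *link* or a *port* of some type $(\varepsilon,j)$, where $\varepsilon \in \{+,-\}$ and $1 \le j \le \alpha$. There is at least one port of each type. The links include the $e_{\gamma,k}$ and a predicate $\mathit{same}$. We say that body atoms are on *side* $+$ and head atoms on *side* $-$.

One of the positive examples is always
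$$E_* = p(o_1^-,\dots,o_\alpha^-) \leftarrow p(o_1^+,\dots,o_\alpha^+),\ e(z,z),\ \pi(z,o_j^\varepsilon),$$
with one atom $e(z,z)$ for each link $e$, and one atom $\pi(z,o_j^\varepsilon)$ for each port $\pi$ of type $(\varepsilon,j)$. This is an encapsulated form of the metarule in Section 1. The variable $z$ names a choice of the unary relations $Q_j$ and $R_j$.

**Definition 5 (Target)** A *target* consists of a finite set $B$ of colours, a set $\Delta$ of auxiliary atoms over $B$, and nonempty sets $W^+,W^- \subseteq B^\alpha$. Each $W^\varepsilon$ is given as a union of *boxes* $\beta_1 \times \dots \times \beta_\alpha$.

A *colouring* of a clause maps its variables to $B$ so that its auxiliary atoms go into $\Delta$, and the argument tuples of its $p$-atoms on side $\varepsilon$ go into $W^\varepsilon$.

**Definition 6 (Anchored clause)** A clause is *anchored* if some substitution maps it into $E_*$ and the following hold, where the variables sent to $z$ are called *inner*:

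- the body contains $\mathit{same}(u,u')$ for all inner $u$ and $u'$;
- every other variable occurs in a port atom;
- there is a $p$-atom on each side.

A box may have exponentially many members. Nevertheless, a short example can test for a colouring, because $E_*$ derives the members of the box:

**Lemma 7 (Target example)** *From a target $\mathcal T$ we can construct a Datalog example $E_{\mathcal T}$ in polynomial time such that:*

1. *if $C \models E_*$ and $C$ has a colouring, then $C \models E_{\mathcal T}$;*
2. *if $C$ is anchored and $C \models E_{\mathcal T}$, then $C$ has a colouring.*

*Proof* Let $V$ be the set of variables of $E_*$. Call a tuple in $(B \times V)^\alpha$ *positive* if its first entry is in $B \times \{o_1^+\}$, and *negative* otherwise. Let $\widehat W^+$ consist of the positive tuples whose colours form a tuple of $W^+$. Let $\widehat W^-$ consist of the negative tuples whose colours form a tuple of $W^-$. These sets are disjoint, and each box of $W^\varepsilon$ gives one box of $\widehat W^\varepsilon$. Choose $\bar w^\varepsilon \in \widehat W^\varepsilon$.

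The head of $E_{\mathcal T}$ is $p(\bar w^-)$. Its body contains $p(\bar w^+)$. It contains $q((b,u),(b',u'))$ whenever $q(b,b') \in \Delta$ and $q(u,u')$ is in the body of $E_*$. Finally, for each $\varepsilon$ and each box $\beta$ of $\widehat W^\varepsilon$, it has a new variable $z_\beta$ and the atoms:

- $e(z_\beta,z_\beta)$ for each link $e$;
- $\pi(z_\beta,w_j^\varepsilon)$ for each port $\pi$ of type $(\varepsilon,j)$;
- $\pi(z_\beta,u)$ for each port $\pi$ of type $(-\varepsilon,j)$ and each $u \in \beta_j$.

*Part 1.* Let $h$ be a colouring of $C$. Take the completion of $E_*$ whose body $p$-atoms are those with first argument $o_1^+$, and let $\theta_*$ map $C$ into it. In particular, $C$ has no constants and only $p$-atoms in its head. The pair $(h,\theta_*)$ maps the auxiliary atoms of $C$ into $E_{\mathcal T}$, and the $p$-atoms on side $\varepsilon$ into $\widehat W^\varepsilon$.

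By Lemma 2 it suffices to show that $C$ entails each completion $E'$ of $E_{\mathcal T}$. If $E'$ puts all of $\widehat W^\varepsilon$ on side $\varepsilon$, for both $\varepsilon$, then $(h,\theta_*)$ maps $C$ into $E'$. Otherwise some tuple $\bar u$ in a box $\beta$ of some $\widehat W^\varepsilon$ is on side $-\varepsilon$. Sending $z$ to $z_\beta$, each $o_j^\varepsilon$ to $w_j^\varepsilon$, and each $o_j^{-\varepsilon}$ to $u_j$ maps $E_*$ into $E'$. Hence $C \models E_* \models E'$.

*Part 2.* Form a completion of $E_{\mathcal T}$ as follows. A positive tuple is in the body exactly when it is in $\widehat W^+$. A negative tuple is in the head exactly when it is in $\widehat W^-$. Tuples containing some $z_\beta$ are placed arbitrarily. Let $\theta$ map $C$ into this completion.

By the $\mathit{same}$-atoms, $\theta$ sends the inner variables either all to one $z_\beta$ or all into $B \times \{z\}$. Since $C$ is anchored, the $j$th argument of a $p$-atom on side $\varepsilon$ is attached to an inner variable by a port of type $(\varepsilon,j)$.

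Suppose the inner variables go to $z_\beta$, where $\beta \subseteq \widehat W^\varepsilon$. The ports then force a $p$-atom on side $-\varepsilon$ to go into $\beta$. But all of $\beta$ is on side $\varepsilon$, a contradiction.

So the inner variables go into $B \times \{z\}$. The ports then force all other variables into $B \times V$, body $p$-atoms to positive tuples, and head atoms to negative tuples. These tuples are in $\widehat W^+$ and $\widehat W^-$ respectively. Thus the first component of $\theta$ is a colouring. ∎

### 6.3 Arbitrary clauses

We now give the first reduction. The members of $X$ correspond to completions of one positive example.

**Theorem 4 (Consistency complexity)** *The consistency problem is coN3EXPTIME-complete. For bounded head arity it is coN2EXPTIME-complete. Both lower bounds hold for two positive and one negative Datalog example, and the second holds for dyadic examples.*

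*Proof* The upper bounds are Proposition 2. Let $\Sigma$ be the specification of Lemma 5. Put $\alpha=a$, and take ports $\pi^\varepsilon_{j,c}$ of type $(\varepsilon,j)$ for $1 \le c \le n$.

The positive examples are $E_*$ and a clause $E_\Sigma$ with head $p(o^-,\dots,o^-)$. The body of $E_\Sigma$ consists of $p(o^+,\dots,o^+)$, the set $\mathit{Val}$, all $\mathit{same}$-atoms over its variables (including all $y$-variables), and the atoms
$$\pi^\varepsilon_{j,c}(y[K^\varepsilon_{j,c},1],\ d_{j,c}), \qquad \pi^\varepsilon_{j,c}(y[K^\varepsilon_{j,c},0],\ o^\varepsilon).$$
For $i \in I$, write $\bar d_i=(d_{1,i_1},\dots,d_{a,i_a})$.

The negative example is $E_{\mathcal T}$ for the following target. Its colours are the $\kappa$-variables, $\mathit{yes}_j^\varepsilon$, $\mathit{no}_j^\varepsilon$ and $*$. The set $\Delta$ consists of $\mathit{Col}$, all $\mathit{same}$-atoms, and the atoms
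$$\pi^\varepsilon_{j,c}(\kappa[K^\varepsilon_{j,c},1],\ \mathit{yes}_j^\varepsilon), \qquad \pi^\varepsilon_{j,c}(\kappa[K^\varepsilon_{j,c},0],\ \mathit{no}_j^\varepsilon).$$
The set $W^\varepsilon$ contains $(\mathit{yes}_1^\varepsilon,\dots,\mathit{yes}_a^\varepsilon)$ and every tuple whose $j$th entry, for some $j$, is neither $\mathit{yes}_j^\varepsilon$ nor $\mathit{no}_j^\varepsilon$. It is a union of $a+1$ boxes.

We show that there is a consistent clause exactly when there is no tiling.

*Suppose there is no tiling.* Let $C_\Sigma$ be the following clause. Its body contains $\mathit{Free}$ and all $\mathit{same}$-atoms over the $x$-variables. For each $i \in I$ and each $\varepsilon$, it has the atom $p(u^\varepsilon_{i,1},\dots,u^\varepsilon_{i,a})$ on side $\varepsilon$ and the body atoms
$$\pi^\varepsilon_{j,i_j}(x[K^\varepsilon_{j,i_j},g_i^\varepsilon],\ u^\varepsilon_{i,j}) \qquad (1 \le j \le a).$$
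This clause is anchored, with the $x$-variables as its inner variables. In particular it entails $E_*$.

Given a completion of $E_\Sigma$, let $S$ be the set of $i$ for which $p(\bar d_i)$ is in the body. Evaluate the $x$-variables at $S$. Send $u^\varepsilon_{i,j}$ to $d_{j,i_j}$ if $S \in g_i^\varepsilon$, and to $o^\varepsilon$ otherwise. This maps $C_\Sigma$ into the completion. Hence $C_\Sigma \models E_\Sigma$.

A colouring of $C_\Sigma$ would give a model by Lemma 6(2). The ports force $u^\varepsilon_{i,j}$ to have colour $\mathit{yes}_j^\varepsilon$ or $\mathit{no}_j^\varepsilon$, and $W^\varepsilon$ then forces the former. So the model would be weak, contrary to Lemma 5. By Lemma 7(2), $C_\Sigma$ does not entail $E_{\mathcal T}$, and so it is consistent.

*Suppose there is a tiling.* Fix a strong model, and let $C$ entail $E_\Sigma$ and $E_*$. By Lemma 7(1), it suffices to colour $C$.

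For $S \in X$, let $E_S$ be the completion of $E_\Sigma$ whose body $p$-atoms are:

- $p(o^+,\dots,o^+)$;
- $p(\bar d_i)$ for $i \in S$;
- all atoms that contain both $o^-$ and another variable.

This choice gives the following property for both values of $\varepsilon$:

> (†) If a tuple in $\prod_j\{o^\varepsilon,d_{j,i_j}\}$ other than $(o^\varepsilon,\dots,o^\varepsilon)$ is on side $\varepsilon$ of $E_S$, then it is $\bar d_i$ and $S \in g_i^\varepsilon$.

Let $\theta_S$ map $C$ into $E_S$, and let $\theta_*$ map $C$ into some completion of $E_*$. Colour the sorted variables as in Lemma 6(3).

Next consider a variable $u$ such that $u\theta_*=o_j^\varepsilon$ and, for some $c$, we have $u\theta_S \in \{o^\varepsilon,d_{j,c}\}$ for all $S$. Such a variable is not sorted. Put $b_u=\{S : u\theta_S=d_{j,c}\}$. Give $u$ the colour $\mathit{yes}_j^\varepsilon$ if $K^\varepsilon_{j,c}(b_u)$ holds, and $\mathit{no}_j^\varepsilon$ otherwise. The digit $c$ is unique unless $b_u=\emptyset$, in which case every choice gives $\mathit{yes}_j^\varepsilon$ because the model is strong. Give all remaining variables the colour $*$.

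The $\mathit{same}$-atoms trivially go into $\Delta$, and the atoms $e_{\gamma,k}$ do so by Lemma 6(3). In a port atom $\pi^\varepsilon_{j,c}(u',u)$, the variable $u$ is of the kind just considered, and $u'$ is sorted with symbol $K^\varepsilon_{j,c}$ and set $b_u$. So this atom also goes into $\Delta$.

Finally, take $p(u_1,\dots,u_a)$ on side $\varepsilon$. Its colours are in $W^\varepsilon$ unless each $u_j$ has colour $\mathit{yes}_j^\varepsilon$ or $\mathit{no}_j^\varepsilon$. In that case let $i_j$ be the digit of $u_j$. By (†), $b_{u_j} \subseteq g_i^\varepsilon$ for each $j$. The model is strong, so each $u_j$ has colour $\mathit{yes}_j^\varepsilon$, and the colours are again in $W^\varepsilon$. Thus $C$ has a colouring, and no clause is consistent.

The examples can be built in time polynomial in $n+a+|w|$, and the tiling has side $2^{2^{n^a}}$. Taking $a=1$ and $n=|w|$ gives side $\exp_2(|w|)$ with dyadic examples. Taking $n=2$ and $a=|w|$ gives side $\exp_3(|w|)$. The lower bounds follow from Theorem 3. ∎

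### 6.4 Definite clauses

The clause $C_\Sigma$ has many head atoms. For definite hypotheses we let the members of $X$ correspond to the steps of one long derivation. A second negative example prevents the hypothesis from skipping steps.

**Theorem 5 (Definite consistency complexity)** *The definite consistency problem is coN2EXPTIME-complete, even for two positive and two negative Datalog examples.*

*Proof* The upper bound is Proposition 3. Take $\Sigma$ from Lemma 5 with $a=1$ and $n=|w|$, so the tiling has side $\exp_2(|w|)$. Now $I=\{1,\dots,n\}$, and we write $K_j^\varepsilon$ for $K^\varepsilon_{1,j}$.

Let $p$ have arity $\alpha=n+1$. For $0 \le k<2^{n+1}$, let $k_j$ be the bit of $k$ of weight $2^{j-1}$, and put
$$\bar d_k=(d_{1,k_1},\dots,d_{n+1,k_{n+1}}), \qquad S_k=\{j \le n : k_j=1\}.$$
The map $k \mapsto S_k$ is a bijection from $\{1,\dots,2^n\}$ to $X$.

For $j \le n+1$ we use a port $\mathit{old}_j$ of type $(+,j)$ and a port $\mathit{new}_j$ of type $(-,j)$. For $j \le n$ we use ports $\mathit{mark}_j^+$ and $\mathit{mark}_j^-$, both of type $(-,j)$, and a link $\mathit{carry}_j$.

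Take variables $c_{j,r,s}$ for a bit $r$ and an incoming carry $s$, where $s=1$ if $j=1$. The set $\mathit{Cnt}$ describes adding one. It consists of all atoms
$$\mathit{old}_j(c_{j,r,s},d_{j,r}), \qquad \mathit{new}_j(c_{j,r,s},d_{j,r\oplus s}), \qquad \mathit{carry}_j(c_{j,r,s},c_{j+1,r',rs}).$$

The positive examples are $E_*$ and a clause $E'_\Sigma$ with head $p(\bar d_{2^n})$. Its body consists of $p(\bar d_0)$, $\mathit{Val}$, $\mathit{Cnt}$, all $\mathit{same}$-atoms over its variables (including all $y$-variables), and, for $r \in \{0,1\}$, the atoms
$$\mathit{mark}_j^+(y[K_j^+,r],\ d_{j,r}), \qquad \mathit{mark}_j^-(y[K_j^-,1-r],\ d_{j,r}).$$

The negative examples are $E_{\mathcal T_1}$ and $E_{\mathcal T_2}$ for the following targets.

*The target $\mathcal T_1$ detects a skipped step.* Its colours are $*$ and the variables of $\mathit{Cnt}$, each with a superscript 0 or 1. The set $\Delta$ contains the atoms of $\mathit{Cnt}$ with any superscripts, provided that the two superscripts in an $\mathit{old}$- or $\mathit{new}$-atom agree. It also contains all atoms of the remaining auxiliary predicates. A tuple is *regular* if, for every $j$, its $j$th entry has the form $d_{j,r_j}^{m_j}$. A regular tuple denotes a pair $(r,m)$ of numbers. The set $W^+$ contains the irregular tuples and those with $r<m$. The set $W^-$ contains the irregular tuples and those with $r>m$. Splitting by an irregular position, or by the most significant differing bit, writes each as a union of $2(n+1)$ boxes.

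*The target $\mathcal T_2$ tests $\Sigma$.* Its colours are the $\kappa$-variables, $\mathit{yes}$ and $*$. The set $\Delta$ contains $\mathit{Col}$, the atoms $\mathit{mark}_j^\varepsilon(\kappa[K_j^\varepsilon,1],\mathit{yes})$, all $\mathit{mark}$-atoms with second argument $*$, and all $\mathit{old}$-, $\mathit{new}$-, $\mathit{carry}$- and $\mathit{same}$-atoms. The set $W^+$ contains all tuples, and $W^-=\{(\mathit{yes},\dots,\mathit{yes})\}$.

*Suppose there is no tiling.* Consider the Datalog clause
$$\begin{aligned}
C' = p(v_1,\dots,v_{n+1}) \leftarrow\; & p(u_1,\dots,u_{n+1}),\ \mathit{old}_j(q_j,u_j),\ \mathit{new}_j(q_j,v_j),\ \mathit{carry}_j(q_j,q_{j+1}),\\
& \mathit{Free},\ \mathit{mark}_j^\varepsilon(x[K_j^\varepsilon,g_j^\varepsilon],v_j),
\end{aligned}$$
for all applicable $j$ and $\varepsilon$, together with all $\mathit{same}$-atoms over the $x$-variables and the $q_j$. It is anchored, so it entails $E_*$.

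For $1 \le k \le 2^n$, send $\bar u$ to $\bar d_{k-1}$ and $\bar v$ to $\bar d_k$. Send the $q_j$ to the bits and carries of this addition, and evaluate the $x$-variables at $S_k$. All auxiliary atoms then go into the body of $E'_\Sigma$. These instances of $C'$ derive $p(\bar d_1),\dots,p(\bar d_{2^n})$ in turn, so $C' \models E'_\Sigma$.

In a $\mathcal T_1$-colouring of $C'$, the tuples $\bar u$ and $\bar v$ would be regular. They would denote $(r,m)$ and $((r+1) \bmod 2^{n+1},m)$ for some $r$ and $m$. Membership in $W^+$ and $W^-$ would then give $r<m<r+1$, which is impossible. In a $\mathcal T_2$-colouring, each $v_j$ would have colour $\mathit{yes}$. The $\mathit{mark}$-atoms and Lemma 6(2) would then give a weak model, contrary to Lemma 5. By Lemma 7(2), $C'$ is consistent.

*Suppose there is a tiling*, and assume that a definite clause $C$ is consistent. For $1 \le k \le 2^n$, take the completion of $E'_\Sigma$ whose body $p$-atoms are exactly $p(\bar d_0),\dots,p(\bar d_{k-1})$. Let $\theta_k$ map $C$ into it.

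We claim that the head of $C\theta_k$ is $p(\bar d_k)$. If $u\theta_k$ is a variable of $\mathit{Cnt}$ with first index $j$, colour $u$ by that variable with superscript $k_j$. Otherwise colour it $*$. This sends the auxiliary atoms into the set $\Delta$ of $\mathcal T_1$, and the body $p$-atoms into $W^+$. If the claim fails, then the head is either irregular or denotes $(r,k)$ with $r>k$. In both cases we have a $\mathcal T_1$-colouring. Lemma 7(1) then gives $C \models E_{\mathcal T_1}$, a contradiction.

Now fix a strong model and put $\theta_{S_k}=\theta_k$. Colour the sorted variables as in Lemma 6(3). By the claim, the head variables are not sorted. Give them the colour $\mathit{yes}$, and give all remaining variables the colour $*$.

To see that this is a $\mathcal T_2$-colouring, only the atoms $\mathit{mark}_j^\varepsilon(u',u)$ remain to be checked. Here $u$ is not sorted, and there is nothing to check if it has colour $*$. Otherwise $u$ is a head variable that each $\theta_k$ sends to some $d_{j,r}$. By the claim it is the $j$th head variable, and $u\theta_k=d_{j,k_j}$. Hence $u'$ is sorted with symbol $K_j^\varepsilon$ and set $g_j^\varepsilon$. Its colour is therefore $\kappa[K_j^\varepsilon,1]$, as required. Lemma 7(1) gives $C \models E_{\mathcal T_2}$, a contradiction.

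Thus there is a consistent definite clause exactly when there is no tiling. The construction takes polynomial time, so the result follows from Theorem 3. ∎

The clause $C'$ has only one recursive body atom. The lower bound therefore also holds when hypotheses must be linearly recursive.

For bounded arity, the known lower bound for subsumption already matches Proposition 3:

**Proposition 4 (Definite consistency for bounded arity)** *For bounded head arity, the definite consistency problem is coNEXPTIME-complete.*

*Proof* It is NEXPTIME-hard to decide whether the direct product of given nonempty digraphs $G_1,\dots,G_m$ has a homomorphism to a given nonempty digraph $H$ [16]. Represent a digraph by the clause whose body lists its edges and whose head is $q(y)$, for a new variable $y$. Use the $G_i$ as positive examples and $H$ as the negative example.

By Lemma 1, a clause that entails such an example has no $q$-atom in its body. It subsumes the completion that adds all missing atoms to the body, so it subsumes the example. The lgg of the positive examples is the definite clause that represents their product. Hence there is a consistent definite clause exactly when there is no homomorphism. ∎

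### 6.5 Summary

Table 1 collects the results. Entailment costs one exponential more than subsumption when hypotheses may be non-definite, and one more when the head arity is unbounded.

| Coverage | Hypothesis | Bounded head arity | Unbounded head arity |
|---|---|---|---|
| Subsumption [16, 18] | definite or arbitrary | coNEXPTIME | coNEXPTIME |
| Entailment | definite | coNEXPTIME | coN2EXPTIME |
| Entailment | arbitrary | coN2EXPTIME | coN3EXPTIME |

**Table 1** Complexity of deciding whether one clause is consistent with function-free examples. Each problem is complete for the class shown.

## 7 Conclusions and further work

We have determined the cost of generalising function-free clauses under entailment. There is no efficient algorithm for the LGI, even for two dyadic Datalog clauses, because every correct output can be doubly exponentially long. Avoiding the LGI does not help in the worst case, since the consistency problem is complete for the class obtained by constructing and testing it. Both results rest on the same mechanism: one example presents many cases through recursion, and a second, a metarule, stops the hypothesis from using recursion to compress them.

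### 7.1 Limitations and future work

Our results concern one-clause hypotheses, without background knowledge or function symbols. It would be useful to extend them to programs with a bounded number of clauses and with invented predicates, as used in meta-interpretive learning.

The number of auxiliary predicates in our constructions grows with the input, and we have not determined the complexity for a fixed vocabulary. The constructions also use cyclic bodies. Finding natural restrictions on recursive examples that guarantee a small LGI remains open.
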